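# Classification Aggregation with Continuous Profiles: Dictatorship and the Dimension of the Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when fuzzy classifications of $m\ge2$ objects can be aggregated without a dictator if opinions vary continuously over a connected compact polyhedron of individuals. Each object may be split between at most two types, and every resolution of the splits must be feasible. The feasible set must be connected under changes of one object and must not fix the type of any object. We prove that zero unanimity and type-by-type independence (ordinary independence when there are two types) force a dictator exactly when the feasible set is blocked in a local sense and, in addition, the population is one-dimensional or some $2\times2\times2$ box contains exactly seven feasible classifications. On cubes and spheres of dimension at least two, we also characterize the feasible sets that admit an anonymous rule. As an application, Arrow's theorem for continuous utility profiles without three-way ties holds if and only if the population is one-dimensional.

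**Contents.** 1 Introduction · 2 Acknowledgements · 3 Model · 4 An Illustration · 5 Results · A Proofs

## 1 Introduction

Arrow (1951) showed in [4] that a finite society can aggregate rankings pair by pair, respecting unanimity, only by following a dictator. Kasher and Rubinstein (1997) [17] and Maniquet and Mongin (2016) [20] reached the same conclusion for classifications that leave no type empty. For finite societies, we know which feasibility constraints have this effect. Nehring and Puppe (2010) [22] and Dokow and Holzman (2010) [12] treated two types. Szegedy and Xu (2015) [24] and Kirousis, Kolaitis and Livieratos (2015) [19] treated more.

In the fuzzy setting, the answer depends on how the constraint is extended to degrees of membership. Alcantud, Díaz and Montes (2019) used a non-convex extension in [3] and again found a dictator. Fioravanti (2025) used a convex one in [14] and found the weighted arithmetic means. Meng (2025) asked in [21] whether a large economy behaves like a finite one, and studied the convex model with population $[0,1]$.

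When all crisp profiles are allowed, an infinite population offers only a weak escape from Arrow's theorem. The rules of Fishburn (1970) [16] follow ultrafilters, which Kirman and Sondermann (1972) [18] interpreted as invisible dictators. Fioravanti, Kurata and Stamatis (2026) [15] discuss such rules for classifications.

Our starting point is Meng's use of the Riesz representation theorem. That step concerns profiles in which nearby individuals hold similar opinions. We take these continuous profiles as our domain, allow individuals to differ in several characteristics, and use a non-convex extension of the constraint. The finite theory then fails to carry over, and we determine what replaces it. Two things change.

- **Only local obstructions matter.** The relevant features of a constraint are its $2\times2$ and $2\times2\times2$ boxes with one infeasible vertex.
- **Dimension matters.** In dimension at least two, there are rules that follow no ultrafilter and still respect many constraints that are dictatorial for finite societies. They come from Aarnes's nonlinear version of the Riesz theorem [1].

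Under the standing assumptions of Section 3, **Theorem 1** determines when these rules are feasible, **Theorem 2** when a dictator is unavoidable, and **Theorem 3** when anonymity is possible. Theorems 1 and 3 assume a simply connected population, and Theorem 3 also assumes that no individual is fixed by all its symmetries. With three or more types, Theorems 2 and 3 use independence type by type. For surjective classifications with more objects than types, ordinary independence suffices (**Corollary 1**).

**Corollary 2** applies this to Arrow's original problem. Suppose that utilities vary continuously over a square of individuals and nobody is indifferent among three alternatives. Then, for any finite number of alternatives, an explicit anonymous and neutral rule satisfies transitivity, the weak Pareto principle and independence of irrelevant alternatives. On an interval of individuals, with three or more alternatives, these three conditions force a dictator.

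This domain still lets any finite set of individuals hold arbitrary strict rankings, and majority voting still cycles on it. It therefore differs from domains of intermediate preferences such as those of Demange (2012) [10]. Our approach also differs from Chichilnisky and Heal (1983) [8] and Baryshnikov (1993) [6], where the population is finite and only the space of opinions carries a topology.

**Section 3** sets up the model, **Section 4** gives examples, and **Section 5** states the results, which are proved in the appendix.

## 2 Acknowledgements

Several ideas are borrowed.

- The winning systems below describe the two-valued topological measures of Aarnes [1, 2]. The system $\mathcal W_\lambda$ is the median example; see [11, 13]. The one-dimensional statement in Lemma 1 goes back to Wheeler [25] and Shakhmatov. Lemmas 1 and 2 are essentially known, and we prove them for completeness.
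- Entov and Polterovich [13] proved a uniqueness theorem on $S^2$ that is close to the topological step in Corollary 3.
- Our entailment graph is a local version of the one in [12, 22]. Combining unanimity rules with majority rules follows Nehring and Puppe [22], and the choice of default types uses an argument of Aspvall, Plass and Tarjan [5].

## 3 Model

The set $I$ of individuals is a connected compact polyhedron with more than one point. We fix a Borel probability measure $\lambda$ on $I$ that is positive on nonempty open sets. An individual is *distinguished* if every $\lambda$-preserving homeomorphism fixes her.

For $n\ge2$, the sphere $S^n$ and the cube $[0,1]^n$, with normalized volume, have no distinguished individual. In the cube, only the centre is fixed by all reflections. We can move it by rotating the small spheres about a nearby point through angles that depend on the radius.

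Let $X$ be a set of $m\ge2$ objects, let $T$ be a set of $p\ge2$ types, and let $F\subseteq T^X$ be the set of *feasible* crisp classifications. A *walk* is a sequence in $F$ whose consecutive terms differ at exactly one object. **Throughout, any two members of $F$ are joined by a walk, and each object takes at least two types in $F$.**

A *$k$-cube* is a product $\prod_xS_x\subseteq T^X$ with $k$ factors of size two and all others of size one. Its *free* objects are those with $|S_x|=2$. An *edge* is a $1$-cube and a *square* is a $2$-cube. A cube is feasible if it is contained in $F$. A *corner* of $F$ is a $3$-cube with exactly seven feasible vertices.

A *fuzzy classification* $z$ assigns to each object $x$ a probability vector $z(x)$ on $T$. A *reading* of $z$ is a map $v\in T^X$ with $z(x)_{v(x)}>0$ for all $x$. We call $z$ *admissible* if its readings form a feasible cube, and write $\mathcal C_F$ for the set of admissible classifications. Thus each object is split between at most two types. When $F$ consists of the surjections, every type must also have an object that belongs to it fully. This is stronger than the surjectivity condition of [14, 21].

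A *profile* is a continuous map $c\colon I\to\mathcal C_F$, $i\mapsto c_i$. We write $c(x)$ for the map $i\mapsto c_i(x)$. A *fuzzy classification aggregation function (FCAF)* is any map
$$\alpha\colon C(I,\mathcal C_F)\to\mathcal C_F .$$
We do not require $\alpha$ to be continuous, monotone or measurable.

**Assumption 1** (Independence). The vector $\alpha(c)(x)$ depends only on $c(x)$.

**Assumption 1'** (Strong independence). The number $\alpha(c)(x)_t$ depends only on $c(x)_t$.

Assumption 1' is a fuzzy form of the independence of irrelevant opinions of Cho and Ju [9], applied object by object.

**Assumption 2** (Zero unanimity). If $c_i(x)_t=0$ for all $i$, then $\alpha(c)(x)_t=0$.

**Assumption 2'** (Coherence). We have $\min_ic_i(x)_t\le\alpha(c)(x)_t\le\max_ic_i(x)_t$.

An individual $i$ *dictates* $x$ if $\alpha(c)(x)_t=1$ whenever $c(x)_t=1$ on a neighbourhood of $i$. Every ultrafilter on $I$ converges, so this notion includes invisible dictators.

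**Assumption 3** (Non-dictatorship). Nobody dictates all objects.

**Assumption 3'** (Local non-dictatorship). Nobody dictates any object.

**Assumption 3''** (Anonymity). We have $\alpha(c\circ\varphi)=\alpha(c)$ for every $\lambda$-preserving homeomorphism $\varphi$ of $I$.

Profiles along one feasible edge show that an object has at most one dictator. Under anonymity she would be distinguished. This gives the last item of the next proposition, and the others are immediate.

**Proposition 1.**
- Strong independence implies independence, and the two are equivalent when $p=2$.
- Coherence implies zero unanimity.
- If nobody is distinguished, anonymity implies local non-dictatorship.

We next describe the rules that take the place of weighted means. A *winning system* is a family $\mathcal W$ of open subsets of $I$ with the following properties.

- **(W1)** An open set belongs to $\mathcal W$ iff it contains the closure of a member of $\mathcal W$.
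- **(W2)** Any two members of $\mathcal W$ intersect.
- **(W3)** Every finite open cover of $I$ in which no point lies in three sets has a member in $\mathcal W$.

A *weak winning system* need satisfy (W3) only for covers by two sets. A system is *principal* if it consists of the open sets containing some point. An FCAF *follows* $\mathcal W$ on $x$ if $\alpha(c)(x)_t=1$ whenever $c(x)_t=1$ on a member of $\mathcal W$. It *follows* $\mathcal W$ if it does so on every object. For a winning system $\mathcal W$, put
$$\alpha_{\mathcal W}(c)(x)_t=\int_0^1\mathbf 1_{\mathcal W}\big(\{i:c_i(x)_t>s\}\big)\,ds .$$
With a probability measure in place of $\mathbf 1_{\mathcal W}$, this formula would give a weighted arithmetic mean.

Call a nonempty compact connected set $C\subseteq I$ *central* if every component of $I\setminus C$ has measure at most $\frac12$. Let $\mathcal W_\lambda$ consist of the open sets that contain a central set.

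Finally, a *literal* is a symbol $(x,t)$ or $\neg(x,t)$, where $x$ takes type $t$ somewhere in $F$. We put $\neg\neg\ell=\ell$. The *entailment graph* has the following arrows between literals.

- **(E1)** $(x,s)\to\neg(y,t)$, if some square with free objects $x,y$ has exactly one infeasible vertex, and that vertex gives $x$ type $s$ and $y$ type $t$.
- **(E2)** $(x,s)\to\neg(x,t)$, if $s\ne t$.
- **(E3)** $\neg(x,s)\to(x,t)$, if a feasible edge changes $x$ between $s$ and $t$.

A *block* is a set of objects whose literals together form a strongly connected component. Objects in a block are *bound*, and the others are *loose*. We call $F$ *blocked* if $X$ is a block.

An arrow $\ell\to\ell'$ always comes with $\neg\ell'\to\neg\ell$. Moreover, if $\ell$ is a literal of $x$, then (E2), (E3) and connectedness put every literal of $x$ in the component of $\ell$ or of $\neg\ell$. Hence $x$ is bound iff $\ell$ and $\neg\ell$ lie in the same component.

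## 4 An Illustration

**Example 1.** Let $(m,p)=(3,2)$, name the types $0$ and $1$, and let $F$ be the set of surjections. Then $\mathcal C_F$ is the closed polygon with successive vertices
$$110,\quad010,\quad011,\quad001,\quad101,\quad100 .$$
There is no corner, since the only $3$-cube has six feasible vertices.

Let $I=[0,1]^2$. Let three vertical strips of width $0.3$ hold $110$, $011$ and $101$, from left to right. Between them, put strips of width $0.05$ in which opinion moves along the polygon. Majority voting gives the infeasible classification $111$, which is also a reading of the arithmetic mean. The vertical midline is central, so $\alpha_{\mathcal W_\lambda}$ gives $011$.

Now let the same opinions occupy three disjoint rectangles of area $0.3$ in the interior of $I$. Let everyone outside thin collars around them hold $100$. This background contains a central set, so the outcome is $100$. Thus a small but widely connected coalition can prevail over separated groups. On the other hand, a connected open coalition of measure greater than $\frac12$ always wins.

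**Example 2.** Even $I=[0,1]$ differs from a finite population. Let
$$F=\{1110,\ 1100,\ 1000,\ 0000,\ 0001,\ 0011,\ 0111\}.$$
The projections to the first three and the last three objects are relabelled copies of Example 1. So, in a finite society, every independent and unanimous rule for crisp classifications is dictatorial.

However, $\mathcal C_F$ is an arc, and a continuous profile covers a subarc. Taking the minimum degree of type $1$ for each object selects the point of this subarc nearest to $0000$. This FCAF is independent, coherent and non-dictatorial.

## 5 Results

We begin with two lemmas on winning systems.

**Lemma 1.** Let $\mathcal W$ be a weak winning system.

(a) If $\mathcal W'\neq\mathcal W$ is another one, some $V\in\mathcal W$ and $V'\in\mathcal W'$ have disjoint closures. Hence an FCAF follows at most one such system on each object.

(b) If $\mathcal W$ is not principal, there are $g_1,g_2,g_3\in C(I,[0,1])$, each equal to $1$ on a member of $\mathcal W$, with $g_1g_2g_3=0$.

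If $\mathcal W$ is a winning system, then also:

(c) Every member of $\mathcal W$ has a connected component in $\mathcal W$.

(d) For a continuous map $f$ from $I$ to a finite graph, there is a unique point $\lim_{\mathcal W}f$ all of whose open neighbourhoods have preimages in $\mathcal W$. It lies in $f(I)$, and $\alpha_{\mathcal W}(c)(x)=\lim_{\mathcal W}c(x)$.

(e) If $\dim I=1$, then $\mathcal W$ is principal.

**Lemma 2.** If $I$ is simply connected, $\mathcal W_\lambda$ is a winning system. On the square with Lebesgue measure, it is not principal.

The next two lemmas identify corners as the obstruction to using these systems.

**Lemma 3.** Let $I$ be simply connected and let $\mathcal W$ be a winning system. Let $G\subseteq T^X$ be any set without a corner, connected or not. Then $\alpha_{\mathcal W}(c)\in\mathcal C_G$ for every continuous $c\colon I\to\mathcal C_G$.

**Lemma 4.** If a zero unanimous FCAF follows a weak winning system on the three free objects of a corner, then that system is principal.

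**Theorem 1.** Let $I$ be simply connected and let $\mathcal W$ be a non-principal winning system. Then $\alpha_{\mathcal W}$ is an FCAF iff $F$ has no corner. In that case it is strongly independent, coherent and locally non-dictatorial.

For example, there is no corner if every type must receive $q$ or $q+1$ objects. At the infeasible vertex of a corner, each of the three changes would repair the same violated quota. Making all three would then overshoot it.

We now show that the axioms produce winning systems, and that loose objects can be decided separately.

**Lemma 5.** Let $\alpha$ be a strongly independent and zero unanimous FCAF, and let $J$ be a block with at least two objects. Then $\alpha$ follows one weak winning system on all objects in $J$. If $J=X$, this is a winning system.

**Lemma 6.** There is a *default type* $b_x$ for each loose object $x$ with the following property. Given a winning system $\mathcal W$, let $\beta_{\mathcal W}$ agree with $\alpha_{\mathcal W}$ on bound objects, and for loose $x$ put
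$$\beta_{\mathcal W}(c)(x)_{b_x}=\max_ic_i(x)_{b_x},\qquad \beta_{\mathcal W}(c)(x)_t=\min_ic_i(x)_t\quad(t\ne b_x).$$
Then $\beta_{\mathcal W}$ is a strongly independent and coherent FCAF in each of these cases:
- $\mathcal W$ is principal;
- $I$ is simply connected and every corner has a loose free object.

These lemmas give our two main characterizations.

**Theorem 2.** The following statements are equivalent:
- every strongly independent and zero unanimous FCAF is dictatorial;
- $F$ is blocked, and either $\dim I=1$ or $F$ has a corner.

Moreover, if $F$ is blocked, every strongly independent and zero unanimous FCAF follows a unique winning system.

**Theorem 3.** Let $I$ be simply connected with no distinguished individual, for instance a cube or sphere of dimension at least two. The following statements are equivalent:
- some FCAF is strongly independent, coherent and anonymous;
- some FCAF is strongly independent, zero unanimous and locally non-dictatorial;
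- every corner of $F$ has a loose free object.

For the constraint of Maniquet and Mongin, ordinary independence is enough.

**Corollary 1.** Let $m>p\ge2$ and let $F$ be the set of surjections. An independent, zero unanimous and non-dictatorial FCAF exists iff $m=p+1$ and $\dim I\ge2$.

Now let $A$ be a finite set of at least three alternatives. A *utility profile* is a continuous map $u\colon I\to\mathbb R^A$. It is *regular* if nobody is indifferent among three distinct alternatives. An *Arrovian rule* assigns to each profile in its domain a complete and transitive relation on $A$, subject to two conditions:

- $a\succ b$ whenever $u_a>u_b$ everywhere;
- the social comparison of $a$ and $b$ depends only on the function $\operatorname{sign}(u_a-u_b)$.

It is *dictatorial* if, for some $i$, the inequality $u_a(i)>u_b(i)$ always implies $a\succ b$.

**Corollary 2.** A non-dictatorial Arrovian rule on the regular profiles exists iff $\dim I\ge2$. On a cube or sphere of dimension at least two,
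$$a\succ b\iff\{i:u_a(i)>u_b(i)\}\text{ contains a central set}$$
defines such a rule, and it is anonymous and neutral between alternatives. On the domain of all utility profiles, every Arrovian rule is dictatorial, whatever $I$ is.

The regular profiles form an open set in the uniform topology. They are not dense when $\dim I\ge2$, so regularity is a real restriction.

On spheres, anonymity determines the winning coalitions.

**Corollary 3.** Let $I=S^n$ with $n\ge2$ and normalized volume, and let $F$ be blocked. Every strongly independent, zero unanimous and anonymous FCAF follows $\mathcal W_\lambda$.

## A Proofs

The table shows how the results depend on each other. The support of a function always means its closed support.

| Result | Uses |
|---|---|
| Theorem 1 | Lemmas 1, 3, 4 |
| Theorems 2 and 3 | Lemmas 1–6 |
| Corollaries 1–3 | Theorem 2, Lemmas 1 and 2 |

### A.1 Proof of Lemma 1

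(a) We may assume that there is $U\in\mathcal W\setminus\mathcal W'$. Take $V\in\mathcal W$ with $\overline V\subseteq U$. The sets $U$ and $I\setminus\overline V$ cover $I$, so the latter is in $\mathcal W'$. Shrink it by (W1) to get $V'$.

Given an object $x$, take a feasible edge that changes $x$. Urysohn's lemma gives a profile equal to one end of the edge on $V$ and to the other end on $V'$. So no FCAF follows both systems on $x$.

(b) Suppose that any three members of $\mathcal W$ have a common point. Given $U_1,U_2\in\mathcal W$, take $V_k\in\mathcal W$ with $\overline{V_k}\subseteq U_k$. The set $I\setminus(\overline{V_1}\cap\overline{V_2})$ misses $V_1\cap V_2$, so it is not in $\mathcal W$. Together with $U_1\cap U_2$ it covers $I$. Hence $U_1\cap U_2\in\mathcal W$.

By compactness, the closures of all members share a point $i$. By (W1), every member contains $i$. If $U\ni i$ is open, the cover $\{U,I\setminus\{i\}\}$ shows that $U\in\mathcal W$. Thus $\mathcal W$ is principal.

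A non-principal system therefore has three members with no common point. Shrink them by (W1) and apply Urysohn's lemma.

(c) Given $U\in\mathcal W$, take $V\in\mathcal W$ with $\overline V\subseteq U$. The components of $U$ are open, so finitely many cover $\overline V$. Apply (W3) to these components and $I\setminus\overline V$. The last set is not in $\mathcal W$, by (W2).

(d) A finite graph has arbitrarily fine finite open covers with no point in three sets. By (W3), there are arbitrarily small open sets with preimages in $\mathcal W$. By compactness, a sequence of them converges to a point, which has the required property. By (W2), this point is unique and lies in the closed set $f(I)$. Uniqueness also shows that $\lim_{\mathcal W}$ commutes with continuous maps between graphs.

For real-valued $f$, we have
$$\{f>s\}\in\mathcal W\iff s<\lim\nolimits_{\mathcal W}f. \tag{1}$$
The implication from right to left is the definition. Conversely, (W1) gives $\{f>s+\varepsilon\}\in\mathcal W$ for some $\varepsilon>0$. Then $\{f<s+\varepsilon\}\notin\mathcal W$, so the limit exceeds $s$.

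Hence $\alpha_{\mathcal W}(c)(x)_t=\lim_{\mathcal W}c(x)_t$. The map $c(x)$ takes values in the graph $\Gamma$ formed by the edges of the probability simplex on $T$. These numbers are therefore the coordinates of $\lim_{\mathcal W}c(x)\in\Gamma$.

(e) Apply (d) to the identity of $I$. Then $\mathcal W$ contains a principal system, and equals it by (a) and (W2). ∎

### A.2 Proof of Lemma 2

Property (W1) holds because central sets are compact.

For (W2), suppose that $C$ and $C'$ are disjoint central sets. Let $V$ be the component of $I\setminus C$ containing $C'$. The set $I\setminus V$ is connected, since it consists of $C$ and components whose closures meet $C$. So it lies in a component $V'$ of $I\setminus C'$. The nonempty open sets $V,V'$ cover $I$ and therefore overlap. Hence $\lambda(V)+\lambda(V')>1$, a contradiction.

For (W3), let $U_1,\dots,U_r$ be an open cover with no point in three sets. Triangulate $I$ so finely that each closed simplex lies in some $U_k$. For each $k$, take the union of the simplices contained in $U_k$, and call its components *pieces*. The pieces cover $I$, and no point lies in three of them.

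The intersection graph of the pieces is connected, and we claim that it is a tree. Otherwise, its vertices split into two connected parts joined by at least two edges. The corresponding unions are connected subcomplexes that cover $I$. Their intersection is disconnected, because distinct edges represent disjoint closed sets. This contradicts the Mayer–Vietoris sequence, since $H_1(I)=0$.

Suppose that no piece is central. For each piece $P$, some component $V_P$ of $I\setminus P$ has measure greater than $\frac12$. The unions of the branches of the tree at $P$ are disjoint closed sets covering $I\setminus P$, so $V_P$ lies in one of them. Let $P$ point to its neighbour in that branch.

In a finite tree, some neighbours $P,Q$ must point to each other. The unions of the pieces on the two sides of the edge $PQ$ meet only in $P\cap Q$. So $V_P$ and $V_Q$ are disjoint, which is impossible. Hence some piece is central, and some $U_k$ belongs to $\mathcal W_\lambda$.

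In the square, the two midlines and the complement of a small open disc about the centre are central. They have no common point, so $\mathcal W_\lambda$ is not principal. ∎

### A.3 Proof of Lemma 3

We use three standard facts; see [7, Chapters II.4 and II.5] and [26, Chapters 2 and 3].

1. (Gromov's criterion.) Suppose that every vertex link of a finite connected cube complex is a flag simplicial complex, that is, pairwise adjacent vertices always span a simplex. Then its universal cover is CAT(0).
2. A connected subcomplex $Y$ of a CAT(0) cube complex is convex if it contains every cube of dimension at least two whose edges at some vertex all lie in $Y$.
3. (Helly property.) Finitely many pairwise intersecting convex subcomplexes of a CAT(0) cube complex have a common point.

The space $\mathcal C_G$ is a subcomplex of the cube complex $\Gamma^X$, with one cell for each cube contained in $G$. We claim that its links are flag. Otherwise, take a minimal set of $k\ge3$ edges at a vertex that span squares in pairs but do not span a cell. They change distinct objects. By minimality, the $k$-cube that they determine has only the opposite vertex outside $G$. A three-dimensional subcube through that vertex is a corner, a contradiction.

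Let $K$ be the component of $\mathcal C_G$ containing $c(I)$. Its universal cover $\widetilde K$ is CAT(0). Since $I$ is simply connected, $c$ lifts to $\tilde c\colon I\to\widetilde K$.

By Lemma 1(d), the readings of $\alpha_{\mathcal W}(c)$ form a cube. Let $v$ be one of them. Choose an integer $N$ with $1/N<\alpha_{\mathcal W}(c)(x)_{v(x)}$ for all $x$. By (1) and Lemma 1(c), the set $\{c(x)_{v(x)}>1/N\}$ has a component $R_x\in\mathcal W$.

Divide every edge of $\Gamma$ into $N$ equal parts. This subdivides $K$ and $\widetilde K$ into smaller cubes without changing their metrics. The set
$$Y_x=\{z\in K:z(x)_{v(x)}\ge1/N\}$$
is now a subcomplex. Whether a small cube lies in $Y_x$ depends only on its $x$-factor, so it is decided by the cube's edges at any vertex. By fact 2, every component of the preimage of $Y_x$ in $\widetilde K$ is convex.

Let $\widetilde Y_x$ be the component containing the connected set $\tilde c(R_x)$. The sets $R_x$ intersect in pairs by (W2), and so do the sets $\widetilde Y_x$. By fact 3, the latter have a common point. Its image in $K$ has $v$ as a reading. Hence $v\in G$. ∎

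### A.4 Proof of Lemma 4

Let $x_1,x_2,x_3$ be the free objects of the corner and let $w$ be its infeasible vertex. If the system is not principal, take $g_1,g_2,g_3$ from Lemma 1(b). Define $c$, with readings in the corner, by $c(x_k)_{w(x_k)}=g_k$. This is a profile because $g_1g_2g_3=0$.

The outcome gives each $x_k$ type $w(x_k)$ fully. By zero unanimity, it agrees with $w$ on the other objects. So the outcome is $w$, a contradiction. ∎

### A.5 Proof of Theorem 1

By its formula, $\alpha_{\mathcal W}$ is strongly independent and follows $\mathcal W$. By Lemma 1(d), it is coherent. Lemmas 3 and 4 give the equivalence. An individual dictates $x$ exactly when the FCAF follows her principal system on $x$. Lemma 1(a) therefore gives local non-dictatorship. ∎

### A.6 Proof of Lemma 5

Regard $(x,t)$ as the function $z\mapsto z(x)_t$, and $\neg\ell$ as $1-\ell$. Each literal $\ell$ changes along some feasible edge, so every $g\in C(I,[0,1])$ equals $\ell\circ c$ for some profile $c$. Strong independence gives maps $\zeta_\ell\colon C(I,[0,1])\to[0,1]$ with
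$$\ell(\alpha(c))=\zeta_\ell(\ell\circ c),\qquad \zeta_\ell(g)+\zeta_{\neg\ell}(1-g)=1. \tag{2}$$

Write $g\ll h$ if $g$ and $1-h$ have disjoint supports. Write $\ell\rhd\ell'$ if
$$g\ll h\ \text{ and }\ \zeta_\ell(g)>0\quad\Longrightarrow\quad\zeta_{\ell'}(h)=1 .$$
The relation $\rhd$ is transitive, because $g\ll h$ implies $g\ll f\ll h$ for some $f$.

**Step 1: Turns.** A *turn* of $x$ is a walk along which $x$ has types $r,s,\dots,s,t$, where $r,s,t$ are distinct. Given a turn and functions $g,h\in C(I,[0,1])$ with disjoint supports, there is a profile with
$$c(x)_r=g,\qquad c(x)_t=h,\qquad c(x)_s=1-g-h. \tag{3}$$
To construct it, parametrize the walk by $\gamma\colon[-1,2]\to\mathcal C_F$, traversing its first edge linearly on $[-1,0]$ and its last edge linearly on $[1,2]$. Choose $f\in C(I,[0,1])$ equal to $0$ on $\operatorname{supp}g$ and to $1$ on $\operatorname{supp}h$. Put $c=\gamma\circ(f-g+h)$.

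**Step 2: Arrows.** We show that every arrow $\ell\to\ell'$ gives $\ell\rhd\ell'$ or $\zeta_\ell=\zeta_{\ell'}$, and that (E1) always gives the former.

For (E1), let $g\ll h$. On the relevant square, take $c(x)_s=g$ and $c(y)_t=1-h$. This is a profile. By zero unanimity, the readings of the outcome lie in the square. The two social degrees cannot both be positive, so $(x,s)\rhd\neg(y,t)$.

For (E3), let a feasible edge change $x$ between $s$ and $t$. Profiles on that edge give
$$\zeta_{\neg(x,s)}=\zeta_{(x,t)},\qquad\zeta_{\neg(x,t)}=\zeta_{(x,s)}. \tag{4}$$

For (E2), take a walk along which the successive types of $x$ are $s=t_0,t_1,\dots,t_n=t$, with consecutive repetitions omitted. By (4), $\zeta_{(x,t_k)}$ depends only on the parity of $k$. If $n$ is odd, then $\zeta_{(x,s)}=\zeta_{\neg(x,t)}$.

If $n$ is even, then $t_k\ne t_{k+2}$ for some even $k$. We may replace $s,t$ by $t_k,t_{k+2}$, which are the ends of a turn. If a feasible edge changes $x$ between these two types, (4) applies. If not, no admissible classification gives $x$ positive degree in both. Then (3), applied to $g$ and $1-h$, gives $(x,s)\rhd\neg(x,t)$.

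**Step 3: The weak winning system.** Since $J$ has at least two objects, its component contains an arrow of kind (E1). Any two literals of $J$ are joined by a directed walk through that arrow. Hence $\ell\rhd\ell'$ for all literals $\ell,\ell'$ of $J$.

Let $\mathcal W$ consist of the open sets $U$ such that $\zeta_\ell(g)>0$ for some literal $\ell$ of $J$ and some $g$ supported in $U$. Then, for every literal $\ell'$ of $J$,
$$h=1\text{ on a member of }\mathcal W\quad\Longrightarrow\quad\zeta_{\ell'}(h)=1. \tag{5}$$
Property (W1) holds because supports are compact. If two members were disjoint, (W1) would give a function equal to $1$ on one member and to $0$ on another. This contradicts (2) and (5), so (W2) holds.

For a cover by two open sets, apply (2) to a subordinate partition of unity. One of the two sets must belong to $\mathcal W$. Thus $\mathcal W$ is a weak winning system, and by (5), $\alpha$ follows it on $J$.

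**Step 4: Disjoint unions.** From now on, let $J=X$. We claim that if $U,V$ are disjoint open sets with $U\cup V\in\mathcal W$, then $U$ or $V$ is in $\mathcal W$.

Suppose not. Take $O\in\mathcal W$ with $\overline O\subseteq U\cup V$. The sets $\overline O\cap U$ and $\overline O\cap V$ are compact. Choose $g$ supported in $U$ and equal to $1$ on the first, and $h$ supported in $V$ and equal to $1$ on the second.

Suppose first that some object $x$ takes at least three types. A walk through all of $F$ then contains a turn of $x$. At the profile (3), the social degrees of $r$ and $t$ vanish by the definition of $\mathcal W$. The degree of $s$ vanishes by (5), and all other degrees of $x$ vanish by zero unanimity. This is impossible.

So every object takes exactly two types. Call a walk *direct* if it changes each object at most once. We first prove that
$$\text{if direct walks lead from $v$ to $u$ and from $v$ to $w$, then }\operatorname{maj}(u,v,w)\in F, \tag{6}$$
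where $\operatorname{maj}$ is the majority, taken object by object.

Parametrize the two walks by $\gamma,\gamma'\colon[0,1]\to\mathcal C_F$. Let $c$ equal $\gamma\circ g$ on $U$, $\gamma'\circ h$ on $V$, and $v$ elsewhere. For each object $x$, one of the following holds.

- If $u(x)=w(x)$, then $x$ has this type throughout $O$.
- If $u(x)=v(x)$, then $x$ has this type throughout $I\setminus\operatorname{supp}h$.
- If $w(x)=v(x)$, then $x$ has this type throughout $I\setminus\operatorname{supp}g$.

All three sets are in $\mathcal W$, because the last two cover $I$ together with $V$ and $U$ respectively. So $\alpha(c)=\operatorname{maj}(u,v,w)$, which proves (6).

Next, every shortest walk is direct. Otherwise, take a minimal subwalk $v_0,\dots,v_n$ that is not direct. Its first and last steps change the same object $x$, and its proper subwalks are direct. By (6), for $1\le k\le n-1$ we have $\operatorname{maj}(v_0,v_k,v_n)\in F$. This classification is $v_k$ with $x$ reset to $v_0(x)$. We obtain a walk of length $n-2$ from $v_0$ to $v_n$, a contradiction. Hence $F$ is closed under $\operatorname{maj}$.

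Consider an arrow $(x,s)\to\neg(y,t)$ of kind (E1). No $u\in F$ has $u(x)=s$ and $u(y)=t$. Indeed, the majority of $u$ and the two neighbours of the infeasible vertex in the square would be that vertex. So the subset of $F$ where $(x,s)$ holds is contained in the subset where $\neg(y,t)$ holds. The opposite vertex of the square shows that the inclusion is strict.

Since each object takes two types, arrows of kinds (E2) and (E3) leave these subsets unchanged. Thus no arrow of kind (E1) lies on a cycle. This contradicts the fact that $X$ is a block with at least two objects, and the claim follows.

**Step 5: Property (W3).** Let $U_1,\dots,U_r$ be an open cover with no point in three sets. The closed sets $I\setminus\bigcup_{k\ne j}U_k$ are disjoint, so they have disjoint open neighbourhoods $O_j\subseteq U_j$. The two sets
$$\bigcup_jO_j\qquad\text{and}\qquad\bigcup_{j<k}(U_j\cap U_k)$$
cover $I$, so one is in $\mathcal W$. Both are disjoint unions. By Step 4, some $O_j$ or $U_j\cap U_k$ is in $\mathcal W$, and hence so is $U_j$. ∎

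### A.7 Proof of Lemma 6

Let $D$ be any set of literals that is closed under following arrows. We use the following observation.

**Exchange property.** Let $v',v''\in F$ be obtained from $v\in F$ by changing distinct objects $x$ and $y$ respectively. If $(x,v'(x))\in D$ and $(y,v(y))\notin D$, then making both changes gives a feasible classification.

Indeed, otherwise (E1) and (E3) would give $(x,v'(x))\to\neg(y,v''(y))\to(y,v(y))$.

**Step 1: Default types.** Number the strongly connected components so that no arrow decreases the number. Write $\rho(\ell)$ for the number of the component of $\ell$, and put
$$D=\{\ell:\rho(\ell)>\rho(\neg\ell)\}.$$
If $\ell\in D$ and $\ell\to\ell'$, then $\rho(\neg\ell')\le\rho(\neg\ell)<\rho(\ell)\le\rho(\ell')$. So $D$ is closed under arrows. It contains no literal of a bound object, and exactly one of $\ell,\neg\ell$ for each literal of a loose object.

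Let $x$ be loose. By (E2), at most one literal of the form $(x,t)$ is in $D$. By (E3), each feasible edge that changes $x$ has such a type at one end. So there is exactly one type $b_x$ with $(x,b_x)\in D$, and every change of $x$ is from or to $b_x$.

It follows that $c(x)$ takes values in a star with centre $b_x$. If it reaches the centre, then $\beta_{\mathcal W}(c)(x)$ is the centre. If not, connectedness of $I$ confines it to one edge, and $\beta_{\mathcal W}(c)(x)$ is its value nearest the centre. So $\beta_{\mathcal W}(c)$ is a fuzzy classification whose readings form a cube. Strong independence and coherence are clear. It remains to show that these readings are feasible.

**Step 2: Descents.** A *descent* is a step of a walk that moves a loose object to its default. For a set $M$ of loose objects, let $v^M$ be $v$ with the objects in $M$ reset to their defaults.

We claim the following. Suppose that a walk ends at $v$, and let $M$ be the set of loose objects that have their default somewhere on it. Then descents lead from $v$ to $v^M$. In particular, $v^M\in F$.

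We use induction on the length, which is trivial for length zero. Let the last step go from $u$ to $v$ and change $y$. Let $M'$ be the set belonging to the shorter walk, and let $u=u_0,\dots,u_r=u^{M'}$ be a sequence of descents.

If $y$ is loose and $u(y)=b_y$, then the step from $v$ to $u$ is a descent and $v^M=u^{M'}$. So the claim holds.

Otherwise $(y,u(y))\notin D$, and if $y$ is loose then $v(y)=b_y$. Let $u_k'$ be $u_k$ with $y$ set to $v(y)$, so that $u_0'=v$. As long as the descents do not move $y$, the exchange property shows successively that $u_1',u_2',\dots$ are feasible. There are two cases.

- If the descents never move $y$, we arrive at $u_r'=v^M$.
- If step $k$ moves $y$, then $u_{k-1}'=u_k$. We continue along the original descents to $u^{M'}=v^M$.

This proves the claim.

**Step 3: Feasibility.** Let $w$ be a reading of $\beta_{\mathcal W}(c)$, and let $M$ be the set of loose objects with $w(x)=b_x$. For every other loose object $x$, all individuals give $w(x)$ positive degree. Replace $c(x)$ by the constant $w(x)$ for these objects. This only removes readings, so we still have a profile.

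Let $S$ be the set of all readings of all individuals in this profile. Each individual's readings form a cube, and having a given reading is an open condition on $I$. Since $I$ is connected, $S$ is connected by walks. The loose objects that have their default somewhere in $S$ are exactly those in $M$. Applying Step 2 to walks in $S$ that visit all its members, we get $v^M\in F$ for every $v\in S$.

Let $G$ consist of the members of $F$ that agree with $w$ on loose objects. Let $c'$ agree with $c$ on bound objects and with $w$ on loose objects. We have shown that $c'$ maps $I$ into $\mathcal C_G$. Also, $w$ is a reading of $\alpha_{\mathcal W}(c')$.

If $\mathcal W$ is principal, then $\alpha_{\mathcal W}(c')=c'_i$ for some $i$, so $w\in G$. In the other case, a corner of $G$ would be a corner of $F$ with three bound free objects. So $G$ has no corner, and Lemma 3 gives $w\in G$. ∎

### A.8 Proof of Theorem 2

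If $F$ is blocked, Lemmas 5 and 1(a) show that every strongly independent and zero unanimous FCAF follows a unique winning system. It is principal if $\dim I=1$, by Lemma 1(e), or if $F$ has a corner, by Lemma 4. Then the FCAF is dictatorial.

We construct a strongly independent, coherent and non-dictatorial FCAF in each remaining case.

*Case 1: $\dim I\ge2$ and $F$ has no corner.* Embed a square $\sigma$ in $I$, and let $\mathcal V$ be the winning system on $\sigma$ given by Lemma 2. By Lemma 3, $c\mapsto\alpha_{\mathcal V}(c|_\sigma)$ is an FCAF. It follows the system
$$\{U\subseteq I\text{ open}:U\cap\sigma\in\mathcal V\}. \tag{7}$$
This is a winning system on $I$. It is not principal, since the central sets of $\sigma$ have no common point. Lemma 1(a) rules out a dictator.

*Case 2: some object $x$ is loose.* Use $\beta_{\mathcal W}$ with $\mathcal W$ principal. Every individual can impose the default type on $x$, so nobody dictates $x$.

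*Case 3: all objects are bound and $F$ is not blocked.* An arrow $\ell\to\ell'$ comes with $\neg\ell'\to\neg\ell$, and every component is closed under negation. So no arrow leaves a component. Let $J\ne X$ be a block and let $D$ be its set of literals.

By the exchange property, a step changing an object outside $J$, followed by a step changing an object in $J$, can be made in the opposite order. Any walk from $u$ to $v$ can therefore be reordered so that all changes in $J$ come first. Hence the classification equal to $v$ on $J$ and to $u$ elsewhere is feasible.

Choose $i\ne i'$, and let $\alpha(c)$ equal $c_i$ on $J$ and $c_{i'}$ elsewhere. This is a non-dictatorial FCAF. ∎

### A.9 Proof of Theorem 3

The first statement implies the second by Proposition 1.

Suppose that a corner has three bound free objects. The squares through its infeasible vertex give arrows of kind (E1) in both directions between any two of them. So they lie in one block. By Lemmas 5 and 4, every strongly independent and zero unanimous FCAF has a dictator on that block. Hence the second statement implies the third.

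Under the third statement, Lemmas 2 and 6 give the strongly independent and coherent FCAF $\beta_{\mathcal W_\lambda}$. It is anonymous, because $\lambda$-preserving homeomorphisms preserve central sets, maxima and minima. ∎

### A.10 Proof of Corollary 1

We first check that $F$ is connected. Choose one representative object of each type. The other objects can move freely, and any of them can replace a representative after moving to its type. Since $m>p$, such replacements lead to any other choice of representatives.

Suppose that $F$ has a corner. Its infeasible vertex misses a type $t$, so each of the three changes moves an object to $t$. The opposite vertex is a surjection with three objects of type $t$, and so $m\ge p+2$. Theorem 2 therefore gives the required FCAF when $m=p+1$ and $\dim I\ge2$.

Now suppose that $m\ge p+2$ or $\dim I=1$, and let $\alpha$ be independent and zero unanimous. Choose types $s\ne t$ and a set $Y$ of $m-p+2\ge3$ objects. Fix one remaining object in each remaining type. By zero unanimity, $\alpha$ restricts to an FCAF for the surjections $Y\to\{s,t\}$.

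This smaller constraint is blocked. For distinct $x,y\in Y$, fixing the other objects of $Y$ at $s$ gives $(x,s)\to\neg(y,s)\to(y,t)$. The same holds with $s,t$ interchanged, and these arrows give strong connectivity because $|Y|\ge3$. If $|Y|\ge4$, fixing all but three objects at $s$ gives a corner. By Theorem 2, the restriction has a dictator $i$.

Take $y\in Y$, any object $x\ne y$, and a profile with $c(x)_t=1$ on an open neighbourhood $N$ of $i$. Define a profile $c'$ as follows.

- Put $c'(x)=c(x)$.
- Let $y$ move between $s$ and $t$, with type $s$ near $i$ and type $t$ outside $N$.
- Keep the other $m-2\ge p-1$ objects fixed, covering exactly the types other than $t$.

Every reading is surjective. The map $c'(y)$ also occurs in the restricted problem, so by independence $\alpha(c')$ gives $y$ type $s$ fully. By zero unanimity, only $x$ can fill type $t$. Hence $\alpha(c)(x)_t=\alpha(c')(x)_t=1$. We express this by saying that $i$ *decides* $(x,t)$. Similarly, $i$ decides $(x,s)$.

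Individuals who decide different types of the same object must coincide. Take any two choices of $(Y,y,s,t)$. Since $m\ge3$, some object $x$ differs from both chosen objects $y$. Each of the two dictators decides two types of $x$, so they coincide. This one individual decides every pair $(x,t)$, and $\alpha$ is dictatorial. ∎

### A.11 Proof of Corollary 2

**Existence.** Let $\dim I\ge2$, and let $\mathcal W$ be a non-principal winning system, such as (7). Define $a\succ b$ by $\{u_a>u_b\}\in\mathcal W$. This relation is asymmetric by (W2), and it satisfies the two conditions on an Arrovian rule.

To show that it is the strict part of a complete and transitive relation, let $a\succ d$ and let $b$ be a third alternative. We must prove that $a\succ b$ or $b\succ d$. By (W1), regularity and compactness, there is $\varepsilon>0$ such that $\{u_a-u_d>\varepsilon\}\in\mathcal W$ and
$$\max(u_a,u_b,u_d)-\min(u_a,u_b,u_d)>\varepsilon\quad\text{everywhere}.$$
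The three open sets
$$\{u_a>u_b\},\qquad\{u_b>u_d\},\qquad\{u_a-u_d<\varepsilon\}$$
cover $I$ and have no common point. The last is not in $\mathcal W$ by (W2). So (W3) gives $a\succ b$ or $b\succ d$.

By Lemma 1(a), each individual lies outside the closure of some member of $\mathcal W$, which can overrule her. So the rule is non-dictatorial. On a cube or sphere of dimension at least two, $\mathcal W_\lambda$ is invariant under $\lambda$-preserving homeomorphisms and is therefore non-principal. It gives the stated anonymous and neutral rule.

**Dictatorship.** Consider any Arrovian rule whose domain contains the regular profiles. Let the objects be the pairs of alternatives, let the two types be the two ways to order a pair, and let $F$ be the set of linear orders. Adjacent transpositions connect $F$.

Write $[ab]$ for the literal "$a$ over $b$". Place $a,b,d$ above all other alternatives, fix $a$ over $b$, and leave the other two pairs among them free. The resulting square gives directed walks from $[bd]$ to $[ad]$ and from $[da]$ to $[db]$. Thus either entry of a literal can be replaced by a third alternative, and $F$ is blocked.

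For $z\in\mathcal C_F$, let $z_{ab}$ be the degree of $[ab]$, and put $B_a(z)=\sum_{b\ne a}z_{ab}$. This is the expected number of alternatives below $a$ when a reading is drawn by resolving the pairs independently. If $z_{ab}=1$, then $B_a>B_b$. If $0<z_{ab}<1$, then $a,b$ are adjacent in every reading, so $B_a-B_b=2z_{ab}-1$. In all cases,
$$\operatorname{sign}(B_a-B_b)=\operatorname{sign}\big(z_{ab}-\tfrac12\big).$$
A three-way tie would produce a reading with a cycle. Hence $B\circ c$ is regular for every profile $c$.

Apply the Arrovian rule to $B\circ c$, and break ties by a fixed linear order or by its reverse. This gives two independent and zero unanimous FCAFs $\alpha,\alpha'$. By Theorem 2, they follow winning systems $\mathcal W,\mathcal W'$.

These systems coincide. Otherwise, take $V,V'$ from Lemma 1(a), and a pair $a,b$ whose tie $\alpha$ breaks in favour of $b$. Take a profile with $a$ over $b$ on $V$ and $b$ over $a$ on $V'$. Since $\alpha$ puts $a$ over $b$, the social preference is strict. But $\alpha'$ puts $b$ over $a$, a contradiction.

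Now let $u$ be in the domain, with $\{u_a>u_b\}\in\mathcal W$. For some $\varepsilon>0$, we have $u_a-u_b>\varepsilon$ on a member of $\mathcal W$. Along a feasible edge that swaps $a$ and $b$, take the profile whose degree of $[ab]$ is $\frac12+(u_a-u_b)/(2\varepsilon)$, truncated to $[0,1]$. Both FCAFs put $a$ over $b$, so the social preference is strict. The signs on this pair are those of $u$. Hence
$$\{u_a>u_b\}\in\mathcal W\quad\Longrightarrow\quad a\succ b. \tag{8}$$

If $\dim I=1$, then $\mathcal W$ is principal, and (8) gives a dictator.

Finally, suppose that all utility profiles are allowed and that $\mathcal W$ is not principal. Take $g_1,g_2,g_3$ from Lemma 1(b), and put $f_k=3g_k-(g_1+g_2+g_3)$. These functions sum to zero, and $f_k\ge1$ wherever $g_k=1$. Choose utilities with $u_a-u_b=f_1$, $u_b-u_d=f_2$ and $u_d-u_a=f_3$. Then (8) gives a cycle. So $\mathcal W$ is principal in this case too. ∎

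### A.12 Proof of Corollary 3

By Theorem 2, the FCAF follows a unique winning system $\mathcal W$. By anonymity and uniqueness, $\mathcal W$ is invariant under $\lambda$-preserving homeomorphisms.

We first show that every connected open set $U$ with $\lambda(U)>\frac12$ belongs to $\mathcal W$. Choose finitely many disjoint closed round balls in $U$ of total measure greater than $\frac12$. Since $n\ge2$, a diffeomorphism $\psi$ supported in $U$ shrinks them and moves them into one closed round ball in $U$. Shrink that ball concentrically to a ball $B$ such that $E=\psi^{-1}(B)\subseteq U$ has measure exactly $\frac12$.

Let $E'$ be the closure of $S^n\setminus E$. Inversion in $\partial B$, conjugated by $\psi$, is a diffeomorphism $E\to E'$ fixing the boundary pointwise.

We use the theorem of Oxtoby and Ulam [23]. Let two finite Borel measures on a closed ball have the same mass, have no atoms, vanish on the boundary, and be positive on nonempty open sets. Then a homeomorphism fixing the boundary pointwise carries one to the other.

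So there is a $\lambda$-preserving homeomorphism $E\to E'$ fixing the boundary pointwise. Together with its inverse, it defines a $\lambda$-preserving homeomorphism $\varphi$ of $S^n$ with $U\cup\varphi(U)=S^n$. By (W3) and invariance, $U\in\mathcal W$.

Suppose that $\mathcal W\ne\mathcal W_\lambda$. By Lemma 1(a) and (c), some connected $R\in\mathcal W$ has closure disjoint from a central set $C$. Let $V$ be the component of $S^n\setminus C$ containing $\overline R$. The closed set $S^n\setminus V$ is connected and has measure at least $\frac12$.

Let $U$ be the component of $S^n\setminus\overline R$ that contains $S^n\setminus V$. The nonempty open sets $U,V$ cover $S^n$, so they overlap and $\lambda(U)>\frac12$. Thus $U$ and $R$ are disjoint members of $\mathcal W$, contradicting (W2). ∎
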